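# Which changes in time series models are relevant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for relevant changes rest on the idea that a small structural break does not invalidate an analysis designed for stationary data. The norm and the threshold which define "small" are left to the user. This paper derives both from the requirement that the analysis remain valid. We consider all procedures based on the sample mean and the first $m\le n^{1-\epsilon}$ sample autocovariances, and determine the largest error probability that a procedure with nominal error probability $\alpha$ can have when abrupt or gradual changes are ignored. For linear processes with not necessarily Gaussian innovations it equals $\Phi(R_n-u_{1-\alpha})+o(1)$, where the index $R_n$ is explicit. Changes in the spectrum have to be measured in a weighted $L^4$-norm and become relevant at size $m^{-1/4}$, whatever the sample size. Changes in the mean become relevant at size $(nm)^{-1/4}$. The index can be estimated, which yields error control for the analysis that follows a decision to ignore the changes. The proofs use a comparison theorem in total variation which does not require asymptotic normality and also covers multivariate nonlinear processes.

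## 1 Introduction

Since Page (1954), tests for structural breaks have been used to decide whether a time series $Z_1,\dots,Z_n$ may be treated as stationary. Classical tests detect changes of order $n^{-1/2}$, so in long series they report breaks which are of no concern. Dette and Wied (2016) therefore proposed the hypotheses
$$H_0:\|\theta_1-\theta_2\|\le\Delta\qquad\text{versus}\qquad H_1:\|\theta_1-\theta_2\|>\Delta \tag{1.1}$$
for the parameters before and after the break. Here $\Delta$ is meant to be the largest change under which the stationary analysis can be kept. Tests of this type now exist for functional data, gradual changes and several norms [see Dette and Wu (2019), Dette et al. (2020), Bastian and Dette (2025) and Bastian (2026), among others].

In this literature the norm and the threshold are inputs. A decision for $H_0$ therefore carries no guarantee for the subsequent analysis. It is not even clear that a guarantee is possible, because a change much larger than $n^{-1/2}$ makes the law of the sample nearly singular to that of its stationary counterpart. The present paper determines which changes can be ignored, and what ignoring them costs.

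A stationary analysis typically uses the data through the sample mean $\bar Z$ and the autocovariances
$$\hat\gamma(h)=\frac1n\sum_{i=1}^n(Z_i-\bar Z)(Z_{i+h}-\bar Z)^T,\qquad h=0,\dots,m. \tag{1.2}$$
Indices are taken modulo $n$, so that (1.2) are the Fourier coefficients of the discrete periodogram. Examples are Yule–Walker and Whittle estimation of autoregressions, order selection, lag window estimation and portmanteau tests.

Let $T_1$ denote this statistic. Let $T_0$ be the same statistic for a stationary reference process with the time-averaged mean and spectrum. An error of the analysis, such as a false rejection or a confidence set missing a time-averaged parameter, is described by a function $0\le\varphi\le1$ of the statistic. The cost of ignoring the changes is thus measured by
$$\bar\alpha(T_0,T_1)=\sup\{\mathbb E\varphi(T_1):\mathbb E\varphi(T_0)\le\alpha\},\qquad d_{TV}(T_0,T_1)=\sup_\varphi|\mathbb E\varphi(T_1)-\mathbb E\varphi(T_0)|,$$
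where $\alpha\in(0,1)$. Our main result, Theorem 5.1, states that for linear processes and $m\to\infty$
$$\bar\alpha(T_0,T_1)=\Phi(R_n-u_{1-\alpha})+o(1),\qquad d_{TV}(T_0,T_1)=2\Phi(R_n/2)-1+o(1). \tag{1.3}$$
Here $\Phi$ is the standard normal distribution function and $u_{1-\alpha}=\Phi^{-1}(1-\alpha)$. For one break at time $nt$, with means $\mu_1,\mu_2$, spectra $f_1,f_2$ and $\bar f=tf_1+(1-t)f_2$, the index is
$$R_n^2=m\,t^2(1-t)^2\Big\{\frac1{4\pi}\int_{-\pi}^{\pi}\Big(\frac{f_1-f_2}{\bar f}\Big)^4d\lambda+\frac{n(\mu_1-\mu_2)^4}{\bar f(0)^2}\Big\}. \tag{1.4}$$
Spectra are normalized so that white noise has $f=\sigma^2$. Formulas (1.3) and (1.4) identify the norm in (1.1) and translate each threshold into an error probability. In particular, a spectral change of size between $n^{-1/2}$ and $m^{-1/4}$ is detectable, yet asymptotically affects no procedure in the class.

Earlier work on neglected changes concerns particular statistics or decisions. Dahlhaus (1997) studied the fitting of parametric models to nonstationary data, and Patilea and Raïssi (2013) portmanteau tests with a fixed number of lags. Mikosch and Stărică (2004) and Casini et al. (2021) identified the bias of sample autocovariances which produces the second term in (1.4). Boot and Pick (2020) and Zheng et al. (2026) tie relevance to a given forecast or decision.

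The closest result in spirit is due to Han and Niles-Weed (2024). They bound the distance between a randomly permuted independent sample and an i.i.d. sample, uniformly in $n$. This covers permutation invariant procedures, which use no serial information. To the best of our knowledge, no corresponding bound or exact formula was available for time series procedures.

Section 2 explains the fourth power in a simple example. Section 3 proves a general comparison theorem for statistics of dimension up to $n^{1-\epsilon}$. Its assumptions are verified in Section 4 for Volterra processes with an arbitrary pattern of changes. In Section 5 we prove (1.3) and construct the corresponding test.

Throughout, $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor, $\|\cdot\|_{op}$ is the operator norm, and $\|W\|_q=(\mathbb E|W|^q)^{1/q}$. Error terms for vectors and matrices refer to $|\cdot|$. We assume $1\le m\le n^{1-\epsilon}$ for a fixed $\epsilon>0$ and write
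$$\eta=\sqrt{m/n}\le n^{-\epsilon/2}.$$

## 2 Changes in the variance – motivation

Let $n$ be odd and let $Z_i\sim\mathcal N(\mu,\sigma_i^2)$ be independent. The reference is an i.i.d. normal sample with mean $\mu$ and variance $\bar\sigma^2=n^{-1}\sum_i\sigma_i^2$. In this section only, the statistic consists of the sample mean and the periodogram at *all* Fourier frequencies.

**Theorem 2.1.** *With $a_i=\sigma_i^2/\bar\sigma^2-1$ we have $d_{TV}(T_0,T_1)\le2(\sum_ia_i^4)^{1/2}$.*

**Proof.** Put $A=\mathrm{diag}(a_i)$ and $S=\sum_ia_i^4$. We may assume $\mu=0$, $\bar\sigma=1$ and $S\le1/4$. Let $U$ be the orthogonal circulant matrix which multiplies the Fourier coefficients at frequencies $\pm2\pi j/n$ by $e^{\pm\mathrm i\phi_j}$, $1\le j<n/2$, with independent uniform phases. This is the phase randomization of Theiler et al. (1992), and it leaves the statistic unchanged.

Write $A_U=UAU^T$. Then $\|AA_U\|_{op}\le1/2$ and $|AA_U|^2\le S$. A Gaussian integral and the series of the logarithm show that the $\chi^2$-divergence of $UZ$ from $\mathcal N(0,I)$ satisfies
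$$1+\chi^2=\mathbb E\det(I-AA_U)^{-1/2}\le e^{S/2}\,\mathbb E\,e^{\mathrm{tr}(AA_U)/2}.$$
In the Fourier basis the diagonal entries of $A$ equal $n^{-1}\mathrm{tr}A=0$, so $\mathbb EA_U=0$.

The derivative of $\mathrm{tr}(AA_U)$ in $\phi_j$ is $\mathrm{tr}\{J_j(A_UA-AA_U)\}$, where the generators $J_j$ of the rotations are orthogonal with $|J_j|^2=2$. Hence the squared gradient is at most $8S$. Write $\phi_j=2\pi\Phi(\xi_j)$ with standard normal $\xi_j$. Gaussian concentration [Boucheron et al. (2013), Theorem 5.5] bounds the last expectation by $e^{2\pi S}$. Thus $\log(1+\chi^2)\le8S$, and Pinsker's inequality gives the assertion. $\Box$

The first order effect of a change cancels because the statistic is invariant under time shifts. The second order effect accumulates over the coordinates of the statistic, which suggests the threshold $m^{-1/4}$ for $m$ coordinates.

The argument above cannot give this threshold, since it does not depend on $m$ and needs normality. A central limit theorem does not give it in the full range either. For standard Gaussian white noise, $\sqrt n\hat\gamma(h)$, $\sqrt n\hat\gamma(k)$ and $\sqrt n\hat\gamma(h+k)$ have a joint cumulant close to $2/\sqrt n$. The third cumulant tensor therefore has norm of order $m/\sqrt n$, which may diverge. We shall compare the two non-Gaussian laws directly.

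## 3 The effect of a change – a general approach

### 3.1 General formulation of the problem

Let $(g_j)$ be independent standard normal variables, indexed by a countable set of *sites*. Let $\mathcal C$ be the class of smooth real functions whose derivatives of every order grow at most polynomially. Take a finite set of centered functions in $\mathcal C$ which are orthonormal under the normal law.

A *monomial* $e_\nu$ is a product of such functions evaluated at distinct sites. These sites form its support, and we write $j\in\nu$ for them. A *polynomial* is a series $W=\sum_\nu w(\nu)e_\nu$ with square summable coefficients in a Hilbert space and supports of size at most $d$. All polynomials below have *bounded type*: $d$ and the orthonormal system do not depend on $n$. Products are again of bounded type, after enlarging the system.

Constants $C$ may depend on types, on $\epsilon$, on the constant $K$ below and on the order of a moment or derivative, but never on $n$. Hypercontractivity gives $\|W\|_q\le C\|W\|_2$ for every finite $q$ [see Mossel et al. (2010), Section 3; the vector case follows by Minkowski's inequality].

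For scalar $W$ define
$$M(W)=\sum_{\nu\ne\emptyset}|w(\nu)|,\qquad N(W)=\max\Big\{\sup_j\sum_{\nu\ni j}|w(\nu)|,\ \frac{M(W)}n\Big\}.$$
For a vector $W=(W_h)$ put
$$\|W\|_*=\sqrt n\max_hN(W_h),\qquad\|W\|_{**}=\|W\|_*+\|\mathrm{Cov}(W)\|_{op}^{1/2}.$$
We call $T=\sum_\nu a(\nu)e_\nu$ *regular* if its dimension is at most $Km$ and
$$\|T\|_*\le K,\qquad\mathrm{Cov}(T)\preceq KI,\qquad\sum_{\nu\ni j}a(\nu)a(\nu)^T\preceq\frac KnI\quad\text{for every site }j. \tag{3.1}$$
These conditions are preserved under convex combinations.

For regular $T_0,T_1$ define
$$H=T_1-T_0,\qquad b=\mathbb EH,\qquad T_s=T_0+sH,\qquad\Sigma_s=\mathrm{Cov}(T_s).$$
Let $\kappa_k(s)=\kappa(H,T_s,\dots,T_s)$ be the joint cumulant tensor of order $k$. Let $\mathcal N_s$ be normal with the mean and covariance of $T_s$.

**Theorem 3.1.** *Let $T_0,T_1$ be regular and $\Sigma_s\succeq I/K$ for $0\le s\le1$.*

*(a) If $|b|+|\Sigma_1-\Sigma_0|\to\infty$, then $d_{TV}(T_0,T_1)\to1$.*

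*(b) Assume that*
$$\eta\sup_s|\kappa_2(s)|\to0,\qquad\sup_s|\kappa_k(s)|\to0\quad\text{for each }k\ge3. \tag{3.2}$$
*Then*
$$d_{TV}\big(\Sigma_0^{-1/2}(T_0-\mathbb ET_0),\ \Sigma_1^{-1/2}(T_1-\mathbb ET_1)\big)\to0, \tag{3.3}$$
$$d_{TV}(T_0,T_1)=d_{TV}(\mathcal N_0,\mathcal N_1)+o(1),\qquad\bar\alpha(T_0,T_1)=\bar\alpha(\mathcal N_0,\mathcal N_1)+o(1). \tag{3.4}$$

Only the *changes* of the higher cumulants have to be small. The proof, given in Section 3.3, uses Malliavin integration by parts, an established tool for total variation bounds in fixed dimension [see Nourdin and Poly (2013) and Bally and Caramellino (2019)]. The main work is to make it uniform in the dimension.

### 3.2 Integration by parts in high dimension

Let $\partial_j$ be the derivative in $g_j$. The adjoint of $\partial=(\partial_j)$ is $\partial^*v=\sum_j(g_jv_j-\partial_jv_j)$, and
$$\|\partial^*v\|_2^2\le\|v\|_2^2+\|\partial v\|_2^2 \tag{3.5}$$
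[see Nualart (2006), Proposition 1.3.1].

For centered $e\in\mathcal C$, the function $\tilde e(x)=\int_0^1\mathbb Ee'(tx+\sqrt{1-t^2}\,g)\,dt$ belongs to $\mathcal C$ and solves $x\tilde e-\tilde e'=e$. Define a linear operator $\mathcal S_j$ as follows. If $j\in\nu$, it replaces the factor $e(g_j)$ of $e_\nu$ by $\tilde e(g_j)$ and divides by the size of the support. Otherwise $\mathcal S_je_\nu=0$.

Orthonormality of the remaining factors gives $\|\partial_jW\|_2^2+\|\mathcal S_jW\|_2^2\le C\sum_{\nu\ni j}|w(\nu)|^2$. Hence, for polynomials $W$ and $v$,
$$\partial^*\mathcal SW=W-\mathbb EW,\qquad\|\partial W\|_2+\|\mathcal SW\|_2\le C\|W-\mathbb EW\|_2,\qquad\|\partial^*v\|_2\le C\|v\|_2. \tag{3.6}$$
All three operators preserve bounded type.

**Lemma 3.1.** *Let $T$ be regular, $\mathcal D,\mathcal D'\in\{\partial,\mathcal S\}$, $\Gamma_{hk}=\sum_j\mathcal D_jT_h\,\mathcal D_j'T_k$ and $\tilde\Gamma=\Gamma-\mathbb E\Gamma$. For every vector polynomial $W$ and deterministic matrix $V$,*
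$$\|\tilde\Gamma W\|_2\le C\eta\|W\|_2,\qquad\|\langle V,\tilde\Gamma\rangle\|_2\le C\eta|V|.$$

**Proof.** For a set of sites $U$, let $a_h(U)$ be the sum of $|a_h(\nu)|$ over the boundedly many $\nu$ with support $U$. Consider the matrix $(a_h(S\cup L))$, indexed by nonempty sets $S,L$, with entry zero if they intersect. Its row and column sums are at most $K/\sqrt n$, so
$$\|(a_h(S\cup L))_{S,L}\|_{op}\le K/\sqrt n. \tag{3.7}$$

For the first inequality it suffices to bound $\mathbb E\langle Y,\tilde\Gamma W\rangle$ for polynomials with $\|Y\|_2=\|W\|_2=1$. This expectation equals
$$\sum\langle a(\nu),y(\omega)\rangle\,\langle a(\nu'),w(\omega')\rangle\,\mathrm{Cov}\Big(\sum_j\mathcal D_je_\nu\,\mathcal D'_je_{\nu'},\ e_\omega e_{\omega'}\Big).$$
Let $U,G,U',G'$ be the supports of $\nu,\omega,\nu',\omega'$. The covariance is bounded. It vanishes unless $U$ meets $U'$, the set $U\cup U'$ meets $G\cup G'$, and no site lies in exactly one of the four sets.

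Define $y_h(G)$ and $w_h(G)$ like $a_h(U)$. Let $x(U,G)$ be the sum of $|\langle a(\nu),y(\omega)\rangle|$ over the given supports, and define $x'(U',G')$ similarly. We have to bound $\sum x(U,G)x'(U',G')$ over the configurations just described. By (3.1),
$$\sum_Ux(U,G)^2\le C|y(G)|^2,\qquad\sum_{U\ni j}x(U,G)^2\le\frac Cn|y(G)|^2,\qquad x(U,G)\le\sum_ha_h(U)y_h(G), \tag{3.8}$$
and likewise for $x'$.

*Case 1: $U$ meets $G$, or $U'$ meets $G'$.* The set $L=(U\cup G)\setminus(U'\cup G')$ is contained in $U\cap G$. Delete it from $U$ and $G$ to obtain $(U_0,G_0)$, where $U_0\ne\emptyset$. Treat the other pair in the same way. The two reduced pairs have the same union, so each has a bounded number of partners. By the Cauchy–Schwarz inequality it suffices to bound the $\ell^2$-norm of
$$(U_0,G_0)\mapsto\sum_Lx(U_0\cup L,G_0\cup L)$$
and of its analogue for $x'$.

By (3.7), the terms with $L\ne\emptyset$ have norm at most $Cn^{-1/2}\sum_h\|y_h\|_{\ell^2}\le C\eta$. By (3.8), the term $L=\emptyset$ has norm at most $C$, and at most $Cn^{-1/2}$ on the pairs with $U_0\cap G_0\ne\emptyset$. Thus one of the two factors is $O(\eta)$ and the other is $O(1)$.

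*Case 2: $U\cap G=U'\cap G'=\emptyset$.* Now there are disjoint sets $L,S,S',Q$ with $L\ne\emptyset$, $S\cup S'\ne\emptyset$ and
$$U=L\cup S,\qquad U'=L\cup S',\qquad G=S'\cup Q,\qquad G'=S\cup Q.$$
If $S$ and $S'$ are both nonempty, two applications of (3.7) give
$$\sum_{h,k,Q}\ \sum_{L,S,S'}w_k(S\cup Q)\,a_h(S\cup L)\,a_k(L\cup S')\,y_h(S'\cup Q)\le\frac Cn\sum_{h,k}\|w_k\|_{\ell^2}\|y_h\|_{\ell^2}\le C\eta^2.$$
If $S=\emptyset$, use $x(L,S'\cup Q)\le Cn^{-1/2}|y(S'\cup Q)|$. On nonempty $S'$, the function $\sum_La_k(L\cup S')$ has supremum at most $Kn^{-1/2}$ and sum at most $Cn^{1/2}$. Its $\ell^2$-norm is therefore bounded, and the contribution is at most
$$Cn^{-1/2}\sum_Q\Big(\sum_{S'}|y(S'\cup Q)|^2\Big)^{1/2}\sum_kw_k(Q)\le C\eta.$$
The case $S'=\emptyset$ is symmetric. This proves the first inequality.

For the second inequality, test $\langle V,\tilde\Gamma\rangle$ against a scalar polynomial of norm one. A monomial with support $G$ contributes only if $U$ meets $U'$, $G\ne\emptyset$ and $U\triangle U'\subset G\subset U\cup U'$. Write $U=L\cup S$ and $U'=L\cup S'$, where $S=U\cap G$ and $S'=U'\cap G$. Each $G=S\cup S'$ arises from boundedly many pairs. After transposing $V$ if necessary, we may assume $S\ne\emptyset$.

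Let $z_h(U')$ be the sum of $|\langle V_h,a(\nu')\rangle|$ over the support $U'$, where $V_h$ is row $h$ of $V$. Then $\|z_h\|_{\ell^2}\le C|V_h|$ by (3.1). The function
$$(S,S')\mapsto\sum_La_h(S\cup L)\,z_h(L\cup S')$$
has $\ell^2$-norm at most $Cn^{-1/2}|V_h|$. For $L\ne\emptyset$ this is (3.7). For $L=\emptyset$ it holds because $S$ meets $S'$ and $\sum_{S\ni j}a_h(S)^2\le K^2/n$. Summation over $h$ completes the proof. $\Box$

A sequence of smooth functions $F$ is called *admissible* if it is uniformly bounded and $|\nabla^kF(x)|\le C_k(n+|x|)^{Dk}$ for some $D$ and all $k$. The bounds below are uniform over functions with the same constants.

**Lemma 3.2.** *Let $Y$ be regular and centered, with covariance $\Sigma\succeq I/K$, and let $F$ be admissible.*

*(a) For every tensor valued polynomial $W$ of order $k$, $\ |\mathbb E\langle W,\nabla^kF(Y)\rangle|\le C\|W\|_2$.*

*(b) For a deterministic matrix $A$ and vector $a$, put $\Lambda=Y^T\Sigma^{-1}(AY+a)-\mathrm{tr}A$. Then $\|\Lambda\|_2\le C(|A|+|a|)$ and*
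$$\mathbb E\langle AY,\nabla F(Y)\rangle=\langle A\Sigma,\mathbb E\nabla^2F(Y)\rangle+O(\eta|A|), \tag{3.9}$$
$$\mathbb E\langle AY+a,\nabla F(Y)\rangle=\mathbb E[F(Y)\Lambda]+O(\eta|A|+\eta|a|). \tag{3.10}$$

*(c) There is a constant $D$ such that $\sup_{|z|\le n^{-D}}d_{TV}(Y,Y+z)\to0$.*

**Proof.** Put $\tau_{hk}=\sum_j\partial_jY_h\,\mathcal S_jY_k$, so that $\mathbb E\tau=\Sigma$. For a vector polynomial $W$ put $v(W)=\sum_kW_k\,\mathcal SY_k$. The chain rule gives
$$\mathbb E\langle\tau W,\nabla F(Y)\rangle=\mathbb E[F(Y)\,\partial^*v(W)], \tag{3.11}$$
and the same identity holds for the derivatives of $F$. Moreover, $\|v(W)\|_2^2=\mathbb E\langle W,\Gamma W\rangle$ with $\mathcal D=\mathcal D'=\mathcal S$. Hence Lemma 3.1 and (3.6) imply $\|\partial^*v(W)\|_2\le C\|W\|_2$.

(a) We use induction on $k$, the case $k=0$ being trivial. Let $\Theta=I-\tau\Sigma^{-1}$ act on the last index of $W$, and write
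$$W=\tau W'+\Theta^JW,\qquad W'=\Sigma^{-1}\sum_{l<J}\Theta^lW.$$
Lemma 3.1 gives $\|W'\|_2\le C\|W\|_2$ and $\|\Theta^JW\|_2\le C\eta^J\|W\|_2$. Since $\|\nabla^kF(Y)\|_2\le Cn^{Dk}$, the second term contributes at most $C\|W\|_2$ for a fixed $J\ge2Dk/\epsilon$. By (3.11) the first term contributes $\mathbb E\langle\partial^*v(W'),\nabla^{k-1}F(Y)\rangle$, to which the induction hypothesis applies.

(b) Identity (3.11) with constant vectors gives $\mathbb E\langle AY,\nabla F\rangle=\mathbb E\langle A\tau^T,\nabla^2F\rangle$. So (3.9) follows from (a) and Lemma 3.1. For $W=\Sigma^{-1}(AY+a)$ we have
$$\partial^*v(W)=Y^TW-\mathrm{tr}(\Sigma^{-1}A\tau).$$
By the second inequality of Lemma 3.1, this differs from $\Lambda$ by $O(\eta|A|)$ in $L^2$. This gives the bound for $\Lambda$. Now (3.10) follows from (3.11), where $\tau$ is replaced by $\Sigma$ using (a) and Lemma 3.1.

(c) Take $\mathcal D=\mathcal D'=\partial$. The Gaussian Poincaré inequality gives $\mathbb E\Gamma\succeq\Sigma\succeq I/K$. Iterating Lemma 3.1 gives $\mathbb E\,\mathrm{tr}\,\tilde\Gamma^{2J}\le Cm\eta^{2J}\to0$ for a fixed large $J$.

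Let $\chi\in[0,1]$ be a smooth function of $\mathrm{tr}\,(2K\tilde\Gamma)^{2J}$ which equals one below $1/2$ and zero above $1$. Then $\mathbb P(\chi\ne1)\to0$, and $\Gamma\succeq I/(2K)$ on the support of $\chi$. Put $v=\chi\sum_k(\Gamma^{-1}z)_k\,\partial Y_k$. Both $|v|$ and $|\partial v|$ are bounded by $|z|$ times a fixed polynomial in $n$, $|\partial Y|$ and $|\partial^2Y|$. Hence (3.5) gives $\|\partial^*v\|_2\le Cn^{D-1}|z|$ for some $D$. For smooth compactly supported $\varphi$ with $|\varphi|\le1$,
$$\mathbb E\big[\chi\{\varphi(Y+z)-\varphi(Y)\}\big]=\int_0^1\mathbb E[\varphi(Y+rz)\,\partial^*v]\,dr=O(n^{D-1}|z|).$$
This proves (c). $\Box$

The last lemma uses the cumulant expansion of Nourdin and Peccati (2010) and Noreddine and Nourdin (2011), adapted to $\mathcal S$.

**Lemma 3.3.** *For $k\ge2$ and vector polynomials of dimension at most $Km$,*
$$|\kappa(W^1,\dots,W^k)|\le C\sqrt m\,\eta^{k-2}\,\|W^1\|_*\prod_{l\ge2}\|W^l\|_{**}, \tag{3.12}$$
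$$|\kappa(W^1,\dots,W^k)|\le C\eta^k\sqrt n\,\max_hM(W^1_h)\prod_{l\ge2}\|W^l\|_*. \tag{3.13}$$
*If $Y$ and $F$ are as in Lemma 3.2 and $W$ is centered with $\|W\|_*\le C$, then for every $J\ge2$*
$$\mathbb E\langle W,\nabla F(Y)\rangle=\sum_{k=2}^J\frac{\langle\kappa(W,Y,\dots,Y),\mathbb E\nabla^kF(Y)\rangle}{(k-1)!}+O(n\eta^{J+1}). \tag{3.14}$$

**Proof.** For scalar polynomials put $\{W,W'\}=\sum_j\mathcal S_jW\,\partial_jW'$, and iterate this bracket from the left. By (3.6), $\mathbb E\{W,W'\}=\mathrm{Cov}(W,W')$ and
$$\mathbb E[WF(Y)]=\mathbb EW\,\mathbb EF(Y)+\sum_h\mathbb E\Big[\{W,Y_h\}\frac{\partial F}{\partial y_h}(Y)\Big]. \tag{3.15}$$
Iterate (3.15) with $F(y)=e^{\mathrm i\xi^Ty}$ and compare Taylor coefficients at $\xi=0$. This yields
$$\kappa(W_1,\dots,W_k)=\sum_\sigma\mathbb E\{W_1,W_{\sigma(2)},\dots,W_{\sigma(k)}\},$$
where $\sigma$ runs through the permutations of $2,\dots,k$.

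Two monomials contribute to a bracket only if their supports meet. They then produce boundedly many monomials within the union of the supports. Therefore
$$N(\{W,W'\})\le CN(W)N(W'),\qquad M(\{W,W'\})+|\mathrm{Cov}(W,W')|\le CM(W)N(W').$$
The second bound, applied to each entry, gives (3.13).

For (3.12), write each expected bracket as $\mathrm{Cov}(\Xi,W^l_h)$, where $l\ge2$ and $\Xi$ is the bracket of the other $k-1$ variables. Bessel's inequality gives
$$\sum_h\mathrm{Cov}(\Xi,W^l_h)^2\le\|\mathrm{Cov}(W^l)\|_{op}\,\mathrm{Var}\,\Xi,\qquad\mathrm{Var}\,\Xi\le nN(\Xi)^2\le Cn^{2-k}\prod_{i\ne l}\|W^i\|_*^2.$$
Summation over the other $O(m^{k-1})$ indices proves (3.12).

Finally, iterating (3.15) gives (3.14) with remainder $\mathbb E\langle\Xi,\nabla^{J+1}F(Y)\rangle$, where $\Xi$ is now the tensor of brackets of $J+1$ variables. Its entries have $L^2$-norm $O(n^{1-(J+1)/2})$. So $\|\Xi\|_2\le Cn\eta^{J+1}$, and Lemma 3.2(a) applies. $\Box$

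### 3.3 Comparison of the two laws

**Proof of Theorem 3.1.** We may assume $\mathbb ET_0=0$ and pass to subsequences. Put $V=\Sigma_1-\Sigma_0$.

(a) If $|b|\to\infty$, the statistic $b^TT$ has means differing by $|b|^2$ and standard deviations $O(|b|)$. If $b$ is bounded and $|V|\to\infty$, the statistic $T^TVT$ has means differing by $|V|^2+O(|V|)$. Its standard deviations are $O(|V|)$ by Lemma 3.2(b). Chebyshev's inequality proves (a). The same argument applies to $\mathcal N_0,\mathcal N_1$.

(b) Convolution with $\mathcal N(0,n^{-2D-2}I)$ turns a measurable $0\le\varphi\le1$ into an admissible function. By Lemma 3.2(c), this changes its expectation by $o(1)$, uniformly in $\varphi$, for each vector considered below. It therefore suffices to use admissible functions.

*Step 1: proof of (3.3).* Put
$$Y_s=T_s-\mathbb ET_s,\qquad F_s(y)=F(\Sigma_s^{-1/2}y),\qquad A_s=\Sigma_s^{1/2}\tfrac d{ds}\Sigma_s^{-1/2}.$$
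Since $\dot\Sigma_s=\kappa_2(s)+\kappa_2(s)^T$, we have $|A_s|\le C|\kappa_2(s)|$. Moreover,
$$\frac d{ds}\mathbb EF_s(Y_s)=\mathbb E\langle A_sY_s,\nabla F_s(Y_s)\rangle+\mathbb E\langle H-b,\nabla F_s(Y_s)\rangle.$$
Apply (3.9) to the first term and (3.14) with $J>2/\epsilon$ to the second. By (3.2) the sum is $\langle A_s\Sigma_s+\kappa_2(s),\mathbb E\nabla^2F_s(Y_s)\rangle+o(1)$.

Differentiating $\Sigma_s^{-1/2}\Sigma_s\Sigma_s^{-1/2}=I$ shows that $A_s\Sigma_s+\kappa_2(s)$ is antisymmetric. So the derivative is $o(1)$ uniformly in $s$, which proves (3.3).

*Step 2: the likelihood ratio.* By (a) we may assume that $|b|+|V|$ is bounded. Put
$$X=\Sigma_0^{-1/2}T_0,\qquad B_s=(\Sigma_0+sV)^{1/2},\qquad S_s=B_sX+sb.$$
Then $S_0=T_0$, and $d_{TV}(S_1,T_1)\to0$ by Step 1. Let $\ell_s$ be the log likelihood ratio of $\mathcal N(sb,B_s^2)$ to $\mathcal N(0,\Sigma_0)$. Its derivative in $s$ satisfies
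$$\dot\ell_s(S_s)=X^TB_s^{-1}(\dot B_sX+b)-\mathrm{tr}(B_s^{-1}\dot B_s).$$
Since $|\dot B_s|\le C$, formula (3.10) gives, after a linear change of variables,
$$\frac d{ds}\mathbb EF(S_s)=\mathbb E[(F\dot\ell_s)(S_s)]+O(\eta). \tag{3.16}$$

Let $Q=\int_0^1\dot\ell_s^{\,2}ds$. The quadratic functions $\dot\ell_s(S_r)$ have bounded means, which are the same as in the normal case. They have bounded variances by Lemma 3.2(b). So $\mathbb EQ(S_r)\le C$.

Let $\chi_L\in[0,1]$ be a smooth function of $Q$ which equals one for $Q\le L$ and zero for $Q\ge2L$. Since $|\ell_1-\ell_s|\le\sqrt Q$, the functions $F\chi_Le^{\ell_1-\ell_s}$ are admissible for fixed $L$. By (3.16) their expectations under $S_s$ have derivative $O(\eta)$. For $0\le F\le1$ and fixed $\lambda>0$ we obtain
$$\lambda\mathbb EF(S_0)-\mathbb EF(S_1)=\mathbb E\big[\{F\chi_L(\lambda-e^{\ell_1})\}(T_0)\big]+O(1/L)+o(1).$$
The expectation on the right is at most $\mathbb E(\lambda-e^{\ell_1(T_0)})_+$. It comes within $O(1/L)$ of this value if $F$ is a smooth function of $\ell_1$ approximating the indicator of $\{e^{\ell_1}<\lambda\}$. As $L$ is arbitrary,
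$$\Psi(\lambda):=\sup_\varphi\{\lambda\mathbb E\varphi(T_0)-\mathbb E\varphi(T_1)\}=\mathbb E\big(\lambda-e^{\ell_1(T_0)}\big)_++o(1). \tag{3.17}$$

*Step 3: the law of $\ell_1(T_0)$.* Up to a bounded constant, $\ell_1(T_0)$ equals
$$q(X)=\tfrac12(X^TBX-\mathrm{tr}B)+\beta^TX,$$
with symmetric $B$ and $|B|+|\beta|\le C$. For real $x$, apply (3.10) to $X$ with
$$F=e^{\mathrm ixq},\qquad A=\tfrac12(I-\mathrm ixB)^{-1}B,\qquad a=(I-\mathrm ixB)^{-1}(\beta+\mathrm ixA\beta).$$
This gives $\mathbb E[e^{\mathrm ixq(X)}(q(X)-c(x))]=O(\eta)$, locally uniformly in $x$. Here $c(x)=\mathrm{tr}(A-B/2)+\mathrm ix\beta^Ta$ is locally bounded, because $A-B/2=\mathrm ixAB$.

Thus the characteristic function $\phi$ of $q(X)$ solves $\phi'=\mathrm ic\phi+O(\eta)$. For a standard normal vector the same equation holds without error. By Gronwall's lemma and tightness, the two laws have the same subsequential limits.

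Hence we may replace $T_0$ by $\mathcal N_0$ on the right of (3.17), which gives the function $\Psi$ of the normal pair. Now $d_{TV}=\Psi(1)$. The Neyman–Pearson lemma gives $\bar\alpha=\min_{0\le\lambda\le1/\alpha}\{1-\lambda(1-\alpha)+\Psi(\lambda)\}$. Since $\Psi$ is 1-Lipschitz, (3.4) follows. $\Box$

## 4 Volterra processes

Let the sites be $\mathbb Z\times\{1,\dots,p\}$, the first coordinate being time. Consider the $p$-dimensional processes
$$Z_i=\mu_i+\sum_\nu c_i(\nu)e_{\nu+i},\qquad Z_i^0=\bar\mu+\sum_\nu c(\nu)e_{\nu+i}. \tag{4.1}$$
Here $\nu$ runs through the nonconstant monomials of a fixed type located at times $\le0$, and $\nu+i$ is a shift in time. A bar denotes the average over $i=1,\dots,n$. All coefficients may depend on $n$.

The innovations can be any variables $\psi(g)$ with $\psi\in\mathcal C$, for example normal, uniform, exponential, logistic or $\chi_1^2$. Let $l(\nu)$ be one plus the largest lag in $\nu$. We assume
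$$\begin{gathered}\sum_\nu l(\nu)|c(\nu)|\le K,\qquad\sum_\nu l(\nu)\max_i|c_i(\nu)-c(\nu)|\le\delta,\\ \sum_\nu|\bar c(\nu)-c(\nu)|\le K\delta^2,\qquad\max_i|\mu_i-\bar\mu|\le\delta_\mu.\end{gathered} \tag{4.2}$$
The third condition says that the reference is a time average up to second order. The number and the locations of the changes are unrestricted.

We may take $\bar\mu=0$ and replace the statistic by the one-to-one transform
$$T_1=\Big(\sqrt n\bar Z,\ \frac1{\sqrt n}\sum_{i=1}^nZ_iZ_{i+h}^T,\ 0\le h\le m\Big),$$
with repeated entries at lag zero deleted. The vector $T_0$ is formed from $Z^0$ in the same way.

**Theorem 4.1.** *There is a constant $\delta_0>0$, depending only on $K$, $p$ and the type, with the following property. Assume (4.2), $\Sigma_0\succeq I/K$, $\delta\le\delta_0$ and $m\delta_\mu^2\to0$. Then Theorem 3.1(a) applies, and*
$$d_{TV}(T_0,T_1)\le C\big(|b|+\sqrt m\,\delta^2\big)+o(1). \tag{4.3}$$
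*If $m^2\delta^4/n\to0$, then (3.3) and (3.4) hold.*

**Proof.** We first check regularity. Let $U,U'$ be scalar processes of the form (4.1). Let $x$ be the sum over $\nu$ of the maximal absolute coefficients of $U$, and $y$ its maximal absolute mean. Let $x_j$ be the sum of the absolute coefficients of all monomials of $U_1,\dots,U_n$ containing the site $j$. Then $x_j\le dx$ and $\sum_jx_j\le dnx$.

For $P_h=n^{-1/2}\sum_iU_iU'_{i+h}$, multiplying out gives
$$\|P\|_*\le C(xx'+xy'+x'y). \tag{4.4}$$
Shifts of a monomial are orthogonal. Hence $\|\sum_hw_hU_{i\pm h}\|_4\le C(x+\sqrt m\,y)$ for every unit vector $w$. If $P^{(j)}$ is obtained by resampling $g_j$, Hölder's inequality gives
$$\|w^T(P-P^{(j)})\|_2\le Cn^{-1/2}\{x_j(x'+\sqrt m\,y')+x'_j(x+\sqrt m\,y)\}. \tag{4.5}$$
The square of the left side is twice the sum of the squared coefficients of $w^TP$ over $\nu\ni j$. Its sum over $j$ bounds the variance. The sample means are treated in the same way, so $T_0$ and $T_1$ are regular.

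Write $H=H'+H''$, where $H'$ is the effect of changing the coefficients and $H''$ that of then adding the means. By (4.4) and (4.5),
$$\|H'\|_{**}\le C\delta,\qquad\|H''\|_*\le C\delta_\mu,\qquad\|H''\|_{**}+\|H''-\mathbb EH''\|_2\le C\sqrt m\,\delta_\mu. \tag{4.6}$$
In particular $\|\Sigma_s-\Sigma_0\|_{op}\le C\delta+o(1)$. So $\Sigma_s\succeq I/(2K)$ for small $\delta_0$ and large $n$.

To bound the cumulants, we *wrap* the model by reducing the time index of every site modulo $n$. Wrapped variables are marked by $\circ$. The monomial $e_{\nu+i}$ is unchanged if $i\ge l(\nu)$. By (4.2), the absolute coefficients of each coordinate of $T_0-T_0^\circ$, including the constant, have sum $O(n^{-1/2})$. For $H'$ and $H''$ the corresponding sums are $O(\delta n^{-1/2})$ and $O(\delta_\mu n^{-1/2})$. Hence
$$\|T_s-T_s^\circ\|_2=O(\eta), \tag{4.7}$$
and (4.6) remains valid after wrapping. By (3.13), wrapping changes $\kappa_k(s)$ by $O(\eta^k)$.

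In the wrapped model, expand $\kappa(H,T_0+sH,\dots,T_0+sH)$ multilinearly. Consider a term with at least two arguments from $\{H',H''\}$. If $H''$ occurs, move it to the first position. Then (3.12) and (4.6) bound this term by $C\sqrt m\,\eta^{k-2}(\delta^2+\sqrt m\,\delta_\mu^2)$.

The remaining term is $\kappa(H,T_0,\dots,T_0)$. Cyclic shifts of the sites preserve their law and leave $T_0$ fixed. We may therefore replace $H$ by its average $\bar H$ over all shifts. In the part of $H$ which is linear in $Z-Z^0$, averaging replaces $\mu_i$ by $0$ and $c_i-c$ by $\bar c-c$. The other part is quadratic in $Z-Z^0$. So (4.2) and (4.4) give $\|\bar H\|_*\le C(\delta^2+\delta\delta_\mu)$, and (3.12) yields the same bound as before. Altogether,
$$\sup_s|\kappa_k(s)|\le C\eta^{k-2}\big(\sqrt m\,\delta^2+m\delta_\mu^2+\eta^2\big),\qquad k\ge2.$$
This implies (3.2) if $m^2\delta^4/n\to0$. For $k=2$ it gives $|\Sigma_1-\Sigma_0|\le C\sqrt m\,\delta^2+o(1)$.

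Finally, (4.3) is trivial if $\sqrt m\,\delta^2\ge1$. Otherwise (3.4) holds, and (4.3) follows from Pinsker's inequality for the two normal laws. $\Box$

**Remark 4.1.** Statement (3.3) also describes the modification which a relevant change requires. Under the assumptions of the theorem and for $\delta=o((n/m^2)^{1/4})$, the only asymptotic effect of the change is an affine transformation of the statistic.

**Remark 4.2.** If $m=o(\sqrt n)$, the theorem also holds for the usual, non-circular sample autocovariances. These add to $T_1$ a vector $D$ with coordinates
$$D_h=-n^{-1/2}\sum_{i>n-h}(Z_i-\bar Z)(Z_{i+h-n}-\bar Z)^T.$$
The at most $2m$ variables $Z_i-\bar Z$ involved satisfy $x_j\le C$. So the arguments for (4.4) and (4.5) show that $D$ is regular. Each coordinate has $M=O(m/\sqrt n)$ and mean $O(n^{-1/2})$, whence $\|D\|_2^2\le Cm^2/n\to0$. Lemma 3.2(a) and (c), applied along $T_1+sD$, give $d_{TV}(T_1,T_1+D)\to0$. The same holds for $T_0$.

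## 5 Applications: relevant changes in linear processes

### 5.1 The norm and the threshold

Consider the scalar process
$$Z_i=\mu_i+\sum_{j\ge0}c_i(j)\varepsilon_{i-j},$$
where $\varepsilon_i=\psi(g_i)$ has mean zero and variance one, and $\psi\in\mathcal C$. Put $A_i(\lambda)=\sum_jc_i(j)e^{\mathrm ij\lambda}$ and $f_i=|A_i|^2$. We use the Banach algebra norm $\|\phi\|_{\mathcal A}=\sum_r(1+|r|)|\hat\phi(r)|$, where $\hat\phi(r)$ are the Fourier coefficients.

The changes are measured by their total variations
$$\delta=\sum_{i<n}\|A_{i+1}-A_i\|_{\mathcal A},\qquad\delta_\mu=\sum_{i<n}|\mu_{i+1}-\mu_i|.$$
This covers multiple breaks and gradual changes. We assume that for some $A^*$ without zeros
$$\|\bar A-A^*\|_{\mathcal A}\to0,\qquad m\to\infty,\qquad\delta\to0,\qquad m\delta_\mu^2\to0. \tag{5.1}$$

The reference process has mean $\bar\mu$, the same innovations and spectrum $\bar f$. To define its filter, note that $\bar f=|\bar A|^2+n^{-1}\sum_i|A_i-\bar A|^2$. By Wiener's lemma, $\log(\bar f/|\bar A|^2)=2\,\mathrm{Re}\,\zeta$ for a one-sided series $\zeta$ with real coefficients and $\|\zeta\|_{\mathcal A}=O(\delta^2)$. We take $A=\bar Ae^\zeta$. Then $|A|^2=\bar f$, and (4.2) holds with $2\delta$ in place of $\delta$.

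Define the variances over time
$$v_f(\lambda)=\frac1n\sum_i(f_i(\lambda)-\bar f(\lambda))^2,\qquad v_\mu=\frac1n\sum_i(\mu_i-\bar\mu)^2,$$
and the *relevance index* $R_n\ge0$ by
$$R_n^2=\frac m{4\pi}\int_{-\pi}^\pi\Big(\frac{v_f(\lambda)}{\bar f(\lambda)^2}\Big)^2d\lambda+nm\Big(\frac{v_\mu}{\bar f(0)}\Big)^2. \tag{5.2}$$
For a single break this is (1.4).

**Theorem 5.1.** *Assume (5.1) and $m^2\delta^4/n=o(1+R_n^2)$. Then*
$$\bar\alpha(T_0,T_1)=\Phi(R_n-u_{1-\alpha})+o(1),\qquad d_{TV}(T_0,T_1)=2\Phi(R_n/2)-1+o(1).$$
*In particular, the changes are asymptotically without effect on every procedure based on $\bar Z$ and (1.2) if and only if $R_n\to0$.*

The second assumption is automatic if $m=O(\sqrt n)$. It also holds for all $m\le n^{1-\epsilon}$ if $m\delta^4=O(1+R_n^2)$, as in the examples of Section 5.3.

**Proof.** By (4.7), means and covariance matrices may be computed in the wrapped model, at a cost of $O(\eta)$. There $Z=\mu+L\varepsilon$ with $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$. The coordinate at lag $h$ is $n^{-1/2}Z^TM_hZ$, where $M_h=(P^h+P^{-h})/2$ and $P$ is the cyclic shift.

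*Non-degeneracy.* A linear combination of the coordinates of $T_0$ with weights $(a,w)$ equals $n^{-1/2}(aA(0)\sum_j\varepsilon_j+\varepsilon^TQ\varepsilon)$. Here $Q$ is a symmetric circulant, with first row $(q_j)$ and eigenvalues $\bar f(\lambda)\sum_hw_h\cos h\lambda$ at the Fourier frequencies. The variance is
$$\mathrm{Var}(aA(0)\varepsilon_1+q_0\varepsilon_1^2)+2\sum_{j\ne0}q_j^2\ \ge\ c\,(a^2+|Q|^2/n)\ \ge\ c'(a^2+|w|^2)$$
for constants $c,c'>0$. We used that $1,\varepsilon_1,\varepsilon_1^2$ are linearly independent, since $\psi$ is continuous and not constant. So Theorem 4.1 applies, and $\|\Sigma_1-\Sigma_0\|_{op}\to0$.

*The mean.* Let $\gamma_i(r)$ be the Fourier coefficients of $f_i$. Put $\Omega=LL^T$ and $\tilde\Omega=\sum_r\mathrm{diag}(\gamma_i(r))P^r$. Every sequence satisfies, with indices modulo $n$ on the left,
$$\sum_{i=1}^n|x_{i+r}-x_i|\le2|r|\sum_{i<n}|x_{i+1}-x_i|. \tag{5.3}$$
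The matrix $\tilde\Omega$ arises from $\Omega$ by replacing $c_i(j)c_{i+j'-j}(j')$ by $c_i(j)c_i(j')$. By (5.3), the absolute entries of $\Omega-\tilde\Omega$ therefore have sum $O(\delta)$.

The trace $\mathrm{tr}(M_h\tilde\Omega)$ is the same as for the reference. Also $\mu^TM_h\mu=nv_\mu+O(m\delta_\mu^2)$ by (5.3). With the sample mean as first coordinate and $\mathbf 1=(0,1,\dots,1)^T$, we obtain
$$b=\sqrt n\,v_\mu\mathbf 1+O(\eta). \tag{5.4}$$

*The covariance.* By (4.6), setting $\mu=0$ changes $\Sigma_1$ by $o(1)$. The entry for lags $h,k$ is then
$$\frac2n\mathrm{tr}(M_h\Omega M_k\Omega)+\frac{\mathbb E\varepsilon_1^4-3}n\sum_jy_j(h)y_j(k),\qquad y_j(h)=(L^TM_hL)_{jj}.$$
For the reference, all vectors $y_j$ equal one vector $y$ of bounded $\ell^1$-norm. In general they are within $O(\delta)$ of $y$ in $\ell^1$. So the second term contributes $O(\delta)$ to $\Sigma_1-\Sigma_0$. The row and column of the sample mean contribute $O(\|\Sigma_1-\Sigma_0\|_{op})=o(1)$.

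In the first term we may replace $\Omega$ by $\tilde\Omega$, at a cost of $O(m/n)$. Put $a_i=\gamma_i-\bar\gamma$. Since $\sum_ia_i=0$, the quantity $n^{-1}\mathrm{tr}(P^h\tilde\Omega P^k\tilde\Omega)$ exceeds its reference value by
$$\frac1n\sum_i\ \sum_{r+r'+h+k\equiv0\ (\mathrm{mod}\ n)}a_i(r)\,a_{i+r+k}(r').$$
Replace $a_{i+r+k}$ by $a_i$. By (5.3), the errors for $|h|,|k|\le m$ form a matrix with absolute row and column sums $O(\delta^2m/n)$. Its norm is thus $O(\delta^2m^{3/2}/n)=o(1+R_n)$. What remains is $\hat v_f(h+k)+O(1/n)$.

For even $\phi$, let $\mathcal K(\phi)=(\hat\phi(h-k)+\hat\phi(h+k))_{0\le h,k\le m}$. We have shown that
$$\Sigma_1-\Sigma_0=0\oplus\mathcal K(v_f)+o(1+R_n),\qquad\Sigma_0=1\oplus\mathcal K(\bar f^2)+E+O(\eta). \tag{5.5}$$
The matrix $E$ collects the multiple of $yy^T$ and the entries belonging to the sample mean, whose covariance with lag $h$ is $A(0)\,y(h)\,\mathbb E\varepsilon_1^3$. Its absolute entries have bounded sum.

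*Standardization.* Put $\beta=\Sigma_0^{-1/2}b$ and $V=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Row $h$ of $\mathcal K(\phi)$ has sum $\hat\phi(h)+\sum_{|r-h|\le m}\hat\phi(r)$. These sums differ from $\phi(0)$ by $O(\|\phi\|_{\mathcal A})$ in $\ell^1$. Hence $\Sigma_0\mathbf 1=\bar f(0)^2\mathbf 1+o(\sqrt m)$, and (5.4) gives
$$|\beta|=(1+o(1))\sqrt{nm}\,v_\mu/\bar f(0)+o(1).$$

Let $\Pi$ be the projection of the even functions in $L^2[-\pi,\pi]$ onto the cosine polynomials of degree at most $m$. Regard $\varrho=v_f/\bar f^2$ as a multiplication operator. We have $\|\varrho\|_{\mathcal A}=O(\delta^2)$ and
$$|(I-\Pi)\varrho\Pi|^2\le C\sum_r|r|\,|\hat\varrho(r)|^2=O(\delta^4).$$
In the cosine basis, $\mathcal K(\bar f^2)^{-1}\mathcal K(v_f)$ represents
$$(\Pi\bar f^2\Pi)^{-1}\Pi\bar f^2\varrho\Pi=\Pi\varrho\Pi+O(\delta^2).$$
Moreover,
$$|\Pi\varrho\Pi|^2=\mathrm{tr}(\Pi\varrho^2\Pi)+O(\delta^4)=\frac{m+1}{2\pi}\int_{-\pi}^\pi\varrho^2d\lambda+O(\delta^4).$$
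By (5.5), $\Sigma_0^{-1}$ differs from $1\oplus\mathcal K(\bar f^2)^{-1}$ by $O(1)$, while $\|\mathcal K(v_f)\|_{op}=O(\delta^2)$. Since $|V|^2=\mathrm{tr}\{(\Sigma_0^{-1}(\Sigma_1-\Sigma_0))^2\}$, it follows that
$$|\beta|^2+\tfrac12|V|^2=R_n^2+o(1+R_n^2),\qquad\|V\|_{op}\to0.$$

Finally, pass to a subsequence with $R_n\to R\in[0,\infty]$. If $R=\infty$, Theorem 3.1(a) gives both assertions. Otherwise $m^2\delta^4/n\to0$, so (3.4) holds. Diagonalizing $V$ shows that, under $\mathcal N(0,I)$, the log likelihood ratio of $\mathcal N(\beta,I+V)$ to $\mathcal N(0,I)$ converges in law to $\mathcal N(-R^2/2,R^2)$. This is its law for the pair $\mathcal N(0,1)$, $\mathcal N(R,1)$, for which the two formulas are exact. $\Box$

### 5.2 Testing for relevant changes

Suppose that an actual error probability $\alpha^*>\alpha$ is acceptable for procedures with nominal error probability $\alpha$. By Theorem 5.1 the appropriate version of (1.1) is
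$$H_0:R_n\le\Delta\quad\text{versus}\quad H_1:R_n>\Delta,\qquad\Delta=u_{1-\alpha}-u_{1-\alpha^*}. \tag{5.6}$$

To estimate $R_n$, split the sample into $B_n$ consecutive blocks whose lengths differ by at most one, and put $q=\lceil m^{1/3}\rceil$. For $i$ in a block $I$, let $\hat\mu_i$ be the block mean and
$$\hat f_i(\lambda)=\frac1{|I|}\sum_{j,j'\in I,\ |j-j'|\le q}(Z_j-\bar Z)(Z_{j'}-\bar Z)\cos((j-j')\lambda).$$
Let $\hat R_n$ be (5.2) computed from $\hat\mu_i$ and $\hat f_i$. No change-point has to be located.

**Theorem 5.2.** *Assume (5.1), $B_n=o(\sqrt{n/m})$ and $\sqrt m\,\delta^2+\sqrt{nm}\,\delta_\mu^2=o(B_n)$. Then*
$$\hat R_n-R_n=o_P(1+R_n).$$
*Thus the rule which rejects $H_0$ if $\hat R_n>\Delta$ is correct with probability tending to one whenever $R_n$ stays away from $\Delta$. Moreover, for all $0\le\varphi_n\le1$ with $\limsup\mathbb E\varphi_n(T_0)\le\alpha$,*
$$\limsup_{n\to\infty}\mathbb E\big[\varphi_n(T_1)\,I\{\hat R_n\le\Delta\}\big]\le\alpha^*. \tag{5.7}$$

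**Proof.** The blocks have length $|I|\gg\sqrt{nm}$. The estimate $\hat f_i(\lambda)$ is $|I|^{-1}$ times a quadratic form. Its matrix has operator norm $O(q)$ and squared Hilbert–Schmidt norm $O(q|I|)$.

Since $\delta_\mu+\|\bar Z-\bar\mu\|_8=O(m^{-1/2})$, replacing $Z_j-\bar Z$ by $Z_j-\mu_j$ changes the estimate by $O(q/m)$ in $L^4$. After this replacement, its centered $L^4$-norm is $O(\sqrt{q/|I|})$. By (5.3), its mean differs from the block average of the $f_i(\lambda)$ by $O(1/q+1/|I|)$. All these terms are $o(m^{-1/4})$, uniformly in $i$ and $\lambda$.

The mean squared deviation of the $f_i(\lambda)$ from their block averages is $O(\delta^2/B_n)=o(m^{-1/2})$. Hence
$$m\int_{-\pi}^\pi\Big(\frac1n\sum_i(\hat f_i-f_i)^2\Big)^2d\lambda=o_P(1).$$
In the same way,
$$\frac1n\sum_i(\hat\mu_i-\mu_i)^2=O_P\Big(\frac{\delta_\mu^2}{B_n}+\frac{B_n}n\Big)=o_P\big((nm)^{-1/2}\big).$$

The average of the $\hat f_i$ differs from the $q$-th Fourier partial sum of $\bar f$ by $o_P(m^{-1/4})$ in $L^2(d\lambda)$. Both are trigonometric polynomials of degree $q$, so their difference is uniformly $o_P(q^{1/2}m^{-1/4})=o_P(1)$. The denominators in (5.2) are therefore estimated with uniformly vanishing relative error. The triangle inequality now gives $\hat R_n^{1/2}=(1+o_P(1))R_n^{1/2}+o_P(1)$, which is the first assertion.

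For (5.7), pass to a subsequence with $R_n\to R\in[0,\infty]$. If $R>\Delta$, the indicator tends to zero in probability. If $R\le\Delta$, note that the assumptions on $B_n$ imply $m^2\delta^4/n\to0$. Theorem 5.1 then bounds the limit by $\Phi(\Delta-u_{1-\alpha})=\alpha^*$. $\Box$

For changes of the critical order, any slowly diverging $B_n$ satisfies the assumptions. Dette and Wied (2016) point out that after a classical test fails to reject, the uncertainty of the stationary analysis remains unquantified. Inequality (5.7) supplies this quantity. It bounds the probability of ignoring the changes and then making an error, although both steps use the same data.

### 5.3 Examples

Consider one break at time $\lfloor nt\rfloor$, with fixed $t\in(0,1)$.

*Variance.* If $f_2$ is a multiple of $f_1$, then
$$R_n\sim\sqrt{m/2}\;t(1-t)\,(\sigma_1^2-\sigma_2^2)^2/\bar\sigma^4.$$
For $\alpha=0.05$ and $\alpha^*=0.075$ we have $\Delta\approx0.205$. With $t=1/2$, the asymptotic formula tolerates a variance ratio of about $1.68$ for $m=20$ and $1.41$ for $m=100$. These values do not depend on $n$.

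*Autoregression.* Suppose that the coefficient of an AR(1) process changes from $\vartheta_1$ to $\vartheta_2$, both tending to $\vartheta\in(-1,1)$. Linearizing $\log f$ in (5.2) gives
$$R_n\sim\sqrt m\;t(1-t)(\vartheta_1-\vartheta_2)^2\Big(\frac{3+7\vartheta^2}{(1-\vartheta^2)^3}\Big)^{1/2}.$$
A change of given size is thus more relevant in a persistent series.

*Mean.* Here
$$R_n\sim\sqrt{nm}\;t(1-t)(\mu_1-\mu_2)^2/\bar f(0).$$
In contrast to the first two examples, the tolerable change shrinks with the sample size for a given number of lags. It nevertheless exceeds the detection limit $n^{-1/2}$ by a factor of order $(n/m)^{1/4}$.

## References

Bally, V. and Caramellino, L. (2019). Total variation distance between stochastic polynomials and invariance principles. *Annals of Probability*, 47:3762–3811.

Bastian, P. (2026). Selfnormalization for relevant inference with supremum-type statistics. arXiv:2607.27818.

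Bastian, P. and Dette, H. (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.

Boot, T. and Pick, A. (2020). Does modeling a structural break improve forecast accuracy? *Journal of Econometrics*, 215:35–59.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Casini, A., Deng, T., and Perron, P. (2021). Theory of low frequency contamination from nonstationarity and misspecification: consequences for HAR inference. arXiv:2103.01604.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Annals of Statistics*, 25:1–37.

Dette, H., Kokot, K., and Volgushev, S. (2020). Testing relevant hypotheses in functional time series via self-normalization. *Journal of the Royal Statistical Society B*, 82:629–660.

Dette, H. and Wied, D. (2016). Detecting relevant changes in time series models. *Journal of the Royal Statistical Society B*, 78:371–394. arXiv:1403.8120.

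Dette, H. and Wu, W. (2019). Detecting relevant changes in the mean of nonstationary processes – a mass excess approach. *Annals of Statistics*, 47:3578–3608.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Mikosch, T. and Stărică, C. (2004). Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. *Review of Economics and Statistics*, 86:378–390.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171:295–341.

Noreddine, S. and Nourdin, I. (2011). On the Gaussian approximation of vector-valued multiple integrals. *Journal of Multivariate Analysis*, 102:1008–1017.

Nourdin, I. and Peccati, G. (2010). Cumulants on the Wiener space. *Journal of Functional Analysis*, 258:3775–3791.

Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. *Stochastic Processes and their Applications*, 123:651–674.

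Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd edition. Springer.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika*, 41:100–115.

Patilea, V. and Raïssi, H. (2013). Corrected portmanteau tests for VAR models with time-varying variance. *Journal of Multivariate Analysis*, 116:190–207.

Theiler, J., Eubank, S., Longtin, A., Galdrikian, B., and Farmer, J. D. (1992). Testing for nonlinearity in time series: the method of surrogate data. *Physica D*, 58:77–94.

Zheng, M., Wiberg, H., and Zhu, S. (2026). Deciding when to decide: testing operational suboptimality under distributional shift. arXiv:2608.29465.
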